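\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Sd}{\mathbb S^{d-1}}
\newcommand{\proofstep}[1]{\par\medskip\noindent\textbf{#1}\par\smallskip}

\title{An Elementary Proof of Spectral Concentration\\
in Sparse Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the threshold graph on $n$ uniform points of $\Sd$, with edge
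density $p$ and inner-product threshold $\tau$. \citet{FZ} proved that its
adjacency matrix obeys $\|A-\E A\|_{\op}=O(\sqrt{np\log n}+np\tau)$ with
polynomially high probability, for all $d\ge3$ and $np=\Omega(\log n)$. We give
a short, self-contained proof of this theorem with explicit constants. The
proof follows a closed walk one step at a time and integrates out each latent
vector when the walk leaves it for the last time. This bounds the trace moments
of any bounded symmetric kernel matrix with zero diagonal. A reflection
argument then determines the norm of the spherical cap operator. No decoupling
inequality, matrix concentration inequality, truncation, or spherical harmonic
is used.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In a random geometric graph, each vertex receives a random position, and two
vertices are joined when their positions are close. Edges are therefore
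dependent, and the usual estimates for random matrices with independent entries
do not apply. On the sphere, the centered adjacency matrix is governed by two
scales. One comes from sampling a sparse graph. The other comes from the
operator that averages a function over a spherical cap.

\paragraph{Spectral concentration and expansion}
\citet[Theorem~1.7]{LMSY} bounded the nontrivial spectrum at the scale
$\max\{np\tau,\sqrt{np}\log^4n\}$, under additional conditions on the
parameters. They used the trace method, together with a total-variation mixing
estimate obtained from spherical Brownian motion. \citet[Theorem~2.1]{FZ}
lowered the sparse term to $\sqrt{np\log n}$ and covered every $d\ge3$ down to
the connectivity scale. That theorem is their main concentration result, and it
is the subject of this paper.

\paragraph{Kernel matrices and random submatrices}
The proof of Fernandez and Zhu builds on the decoupling approach to kernel
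matrices of \citet{KRM}. Independently, \citet{MM} refined the same approach
for dense anisotropic Gaussian graphs. Estimates of a similar shape for random
submatrices of a fixed matrix go back to \citet{RV} and \citet{Tropp}. All of
these arguments rest on a matrix Chernoff or noncommutative Khintchine
inequality. In the kernel setting, they were adopted in part to escape the
combinatorics of trace moments. We show that, for the bound at hand, very
little combinatorics is needed: the weight of a walk and the number of walks
can both be estimated one step at a time.

\section{Main results}\label{sec:main-results}

We first state the result for the sphere and then the general moment bound from
which it follows. Throughout, $n\ge2$.

\subsection{Spherical threshold graphs}

Fix $d\ge3$ and $0<p<1/2$. Draw $U_1,\ldots,U_n$ independently from the uniform
probability measure $\sigma$ on $\Sd$, and define $\tau\in(0,1)$ by
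$\Pp\{\langle U_1,U_2\rangle\ge\tau\}=p$. The adjacency matrix $A$ has zero
diagonal and entries $A_{ij}=\one_{\{\langle U_i,U_j\rangle\ge\tau\}}$ for
$i\ne j$.

\begin{theorem}[Spherical matrix concentration]\label{thm:main}
Let $d\ge3$, $0<p\le1/6$, and $np\ge\log n$. For every $D>0$, with probability
at least $1-n^{-D}$,
\[
  \|A-\E A\|_{\op}\le 6(D+4)\sqrt{np\log n}+6np\tau .
\]
\end{theorem}

This gives Theorem~2.1 of \citet{FZ} in full, with the values $p_0=1/6$ and
$C_D=6(D+4)$ for their constants.

\subsection{Bounded kernel matrices}

Let $(\Omega,\mu)$ be a probability space. For a bounded symmetric measurable
kernel $h$, write $T_hf(x)=\int h(x,y)f(y)\,d\mu(y)$ for its integral operator
on $L^2(\mu)$.

\begin{theorem}[Kernel moment bound]\label{thm:moment}
Suppose that
\[
  |h|\le1,\qquad
  \sup_x\int h(x,y)^2\,d\mu(y)\le p,\qquad
  \|T_h\|_{\op}\le\Lambda .
\]
Let $U_1,\ldots,U_n$ be independent with law $\mu$, and put
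$B_{ij}=h(U_i,U_j)\one_{\{i\ne j\}}$. Then, for every even $m\ge2$,
\[
  \E\tr B^m\le n\bigl(n\Lambda+2\sqrt{npm}+m\bigr)^m .
\]
\end{theorem}

The kernel is not required to have vanishing conditional means. The theorem
also shows that the trace method needs only a spectral hypothesis in place of
total-variation mixing, a possibility raised in \citet[Remark~1.11]{LMSY}.

\paragraph{Comparison with Fernandez--Zhu.}
The sampling part of their proof combines tail decoupling for Banach-valued
U-statistics, the matrix Chernoff inequality, a dimension-free Hilbert-space
version of that inequality, and a truncation of the columns on a conditional
good event. Theorem~\ref{thm:moment} replaces all four, and its proof uses only
Fubini's theorem and Cauchy--Schwarz. Their estimate of the cap operator uses
the Funk--Hecke formula, identities for Gegenbauer polynomials, and a spherical
Mills estimate. We use one reflection and the log-concavity of a
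one-dimensional tail. We do not revisit their Gaussian models or applications,
nor their conjecture that the factor $\sqrt{\log n}$ is unnecessary.

\subsection{Proof overview}

\paragraph{First arrivals and last departures}
We multiply the kernel factors of a closed walk in order and keep track of the
$L^2$ norm of the partial product. A step that introduces a new latent vector
costs $\sqrt p$, and so does a step after which a latent vector can be
integrated out. A step that does both is an application of $T_h$ and costs
$\Lambda$. Summing over the types of the steps gives a multinomial expansion.

Counting walks by labeling their steps is due to \citet{FK}, and the four types
used here are close to those in the path encoding of set partitions of
\citet{Flajolet}. The idea of estimating a graph sum by reading it as a product
of operators appears in \citet{MS}. A related use of creation and annihilation
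operators in matrix concentration is made by \citet{BKNPW}.

\paragraph{The cap operator}
The reflection that exchanges two points of the sphere also exchanges their
caps. This shows that $T_h$ contracts the Lipschitz constant of any function at
least as much as that of a linear function, which determines $\|T_h\|_{\op}$.
Both reflection coupling \citep{LR} and the passage from Lipschitz contraction
to a spectral bound \citep{Chen,Ollivier} are classical.

\paragraph{Organization and notation}
Section~\ref{sec:walks} proves both theorems, using the cap estimate proved in
Appendix~\ref{sec:cap}. We write $\E_i$ for integration over $U_i$ with the
other variables held fixed, $\|\cdot\|_2$ for the $L^2$ norm, and $\Lip(f)$ for
the Lipschitz constant with respect to the Euclidean distance $|x-y|$.

\section{A stepwise moment bound for spectral concentration}\label{sec:walks}

We work in the setting of Theorem~\ref{thm:moment}. A \emph{closed walk} is a
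sequence $\gamma=(i_0,\ldots,i_m)$ in $\{1,\ldots,n\}$ with $i_m=i_0$ and
$i_{t-1}\ne i_t$ for $1\le t\le m$. Because $B$ has zero diagonal,
\begin{equation}\label{eq:trace}
  \E\tr B^m=\sum_\gamma W(\gamma),\qquad
  W(\gamma)=\E[h_1\cdots h_m],\qquad
  h_t=h(U_{i_{t-1}},U_{i_t}).
\end{equation}
Step $t$ goes from $i_{t-1}$ to $i_t$. It is a \emph{first arrival} if
$i_t\notin\{i_0,\ldots,i_{t-1}\}$, and a \emph{last departure} if
$i_{t-1}\notin\{i_t,\ldots,i_m\}$. We assign it a type and a cost $\kappa_t$ as
follows.
\begin{center}
\begin{tabular}{cccc}
\toprule
type & first arrival & last departure & cost $\kappa_t$\\
\midrule
1 & yes & yes & $\Lambda$\\
2 & yes & no  & $\sqrt p$\\
3 & no  & yes & $\sqrt p$\\
4 & no  & no  & $1$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The weight of one walk}

\begin{lemma}[Walk weight]\label{lem:weight}
Every closed walk satisfies $|W(\gamma)|\le\kappa_1\cdots\kappa_m$.
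\end{lemma}

\begin{proof}
Set $f_0=1$ and, for $1\le t\le m$,
\[
  f_t=
  \begin{cases}
    \E_{i_{t-1}}[f_{t-1}h_t] & \text{if step $t$ is a last departure},\\
    f_{t-1}h_t & \text{otherwise}.
  \end{cases}
\]
If step $t$ is a last departure, then $U_{i_{t-1}}$ does not occur in
$h_{t+1}\cdots h_m$. By Fubini's theorem, $\E[f_th_{t+1}\cdots h_m]$ is
therefore the same for all $t$, and $|W(\gamma)|=|\E f_m|\le\|f_m\|_2$. It
remains to show that $\|f_t\|_2\le\kappa_t\|f_{t-1}\|_2$.

Write $i=i_{t-1}$, $j=i_t$, and $f=f_{t-1}$, and recall that $i\ne j$. The
function $f$ depends only on $U_{i_0},\ldots,U_{i_{t-1}}$. In particular, at a
first arrival it does not depend on $U_j$.
\begin{description}
\item[Type 1.] Fix all variables other than $U_i$ and $U_j$. Then $f=g(U_i)$
for a bounded function $g$, and $f_t=(T_hg)(U_j)$. Hence
$\E_jf_t^2\le\Lambda^2\,\E_if^2$.
\item[Type 2.] Here $\E_jf_t^2=f^2\,\E_jh_t^2\le pf^2$.
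\item[Type 3.] By Cauchy--Schwarz,
$f_t^2\le(\E_ih_t^2)(\E_if^2)\le p\,\E_if^2$.
\item[Type 4.] Since $|h|\le1$, we have $f_t^2\le f^2$.
\end{description}
In each case, taking expectations gives $\E f_t^2\le\kappa_t^2\,\E f^2$.
\end{proof}

\subsection{Summing over walks}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Each visited vertex other than $i_0$ has exactly one first arrival and one last
departure, while the vertex $i_0=i_m$ has neither. Thus types 2 and 3 occur
equally often in every closed walk.

Fix a sequence in $\{1,2,3,4\}^m$ in which the four types occur $a,b,b,c$
times. To specify a walk with this sequence of types, there are $n$ choices for
$i_0$ and at most $n$ choices at each first arrival. Every other step returns
to an earlier vertex and so offers at most $m$ choices. By
Lemma~\ref{lem:weight}, these walks contribute to \eqref{eq:trace} at most
\[
  n\,(n\Lambda)^a(n\sqrt p)^b(m\sqrt p)^b\,m^c
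  =n\,(n\Lambda)^a(\sqrt{npm})^b(\sqrt{npm})^b\,m^c .
\]
The right-hand side is the term indexed by the same sequence in the expansion
of $n(n\Lambda+\sqrt{npm}+\sqrt{npm}+m)^m$. All $4^m$ terms of this expansion
are nonnegative, so summing over the sequences proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mu=\sigma$ and $h(x,y)=\one_{\{\langle x,y\rangle\ge\tau\}}-p$. Then
$B=A-\E A$, $|h|\le1$, and $\int h(x,y)^2\,d\sigma(y)=p(1-p)\le p$ for every
$x$. By Proposition~\ref{prop:cap}, we may take $\Lambda=2p\tau$.

Let $m$ be the least even integer with $m\ge(D+1)\log n$. Since $2\le3\log n$,
we have $m\le(D+4)\log n$. The inequalities $2\sqrt{D+4}\le D+4$ and
$\log n\le\sqrt{np\log n}$ then give
\[
  r:=n\Lambda+2\sqrt{npm}+m\le2np\tau+2(D+4)\sqrt{np\log n}.
\]
As $m$ is even, $\|B\|_{\op}^m\le\tr B^m$. Markov's inequality and
Theorem~\ref{thm:moment} yield
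\[
  \Pp\{\|B\|_{\op}>3r\}\le n3^{-m}\le n^{-D}. \qedhere
\]
\end{proof}

\begin{remark}[The geometric term is sharp]
Let $\lambda=\|T_h\|_{\op}\ge p\tau$ be as in Proposition~\ref{prop:cap}. The
Gram matrix $K=(\langle U_i,U_j\rangle)_{i,j}$ is positive semidefinite with
trace $n$, and $\E\tr(BK)=n(n-1)\lambda$. Together with
Theorem~\ref{thm:moment}, this gives, for every even $m\ge2$,
\[
  (n-1)\lambda\le\E\|A-\E A\|_{\op}
  \le n^{1/m}\bigl(n\lambda+2\sqrt{npm}+m\bigr).
\]
When $np\tau^2\gg\log n$, the choice $\log n\ll m\ll np\tau^2$ shows that
$\E\|A-\E A\|_{\op}=(1+o(1))n\lambda$.
\end{remark}

\appendix

\section{The spherical cap operator}\label{sec:cap}

In this appendix $h(x,y)=\one_{\{\langle x,y\rangle\ge\tau\}}-p$, and $Z$ is
one coordinate of a uniform point on $\Sd$. Put
\[
  C_x=\{y\in\Sd:\langle x,y\rangle\ge\tau\},\qquad
  \lambda=\E\bigl[Z\one_{\{Z\ge\tau\}}\bigr].
\]
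The cap $C_x$ is symmetric about the axis through $x$, so
\begin{equation}\label{eq:barycenter}
  \int_{C_x}y\,d\sigma(y)=\lambda x .
\end{equation}
The identity $\|T_h\|_{\op}=\lambda$ below is also implicit in the Gegenbauer
calculation of \citet[Appendix~A]{FZ}. We derive it from
\eqref{eq:barycenter}.

\begin{proposition}[Cap operator norm]\label{prop:cap}
For $d\ge3$ and $0<p\le1/6$, we have $\|T_h\|_{\op}=\lambda\le2p\tau$.
\end{proposition}

\begin{proof}
\proofstep{Step 1: Reflection.}
Fix $x\ne x'$ on the sphere, and put $v=(x-x')/|x-x'|$. The reflection
$Ry=y-2\langle y,v\rangle v$ preserves $\sigma$ and exchanges $x$ and $x'$. It
therefore maps $S=C_x\setminus C_{x'}$ onto $C_{x'}\setminus C_x$. For $y\in S$
we have $\langle y,x\rangle\ge\tau>\langle y,x'\rangle$, so
$\langle y,v\rangle>0$ and $|y-Ry|=\langle y-Ry,v\rangle$. Hence, for Lipschitz
$f$,
\begin{align*}
  |T_hf(x)-T_hf(x')|
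  &=\Bigl|\int_S\bigl(f(y)-f(Ry)\bigr)\,d\sigma(y)\Bigr|
   \le\Lip(f)\int_S\langle y-Ry,v\rangle\,d\sigma(y)\\
  &=\Lip(f)\Bigl\langle\int_{C_x}y\,d\sigma(y)
       -\int_{C_{x'}}y\,d\sigma(y),\,v\Bigr\rangle
   =\lambda\Lip(f)\,|x-x'|,
\end{align*}
by \eqref{eq:barycenter}. Thus $\Lip(T_hf)\le\lambda\Lip(f)$.

\proofstep{Step 2: Eigenvalues.}
For $k\ge1$, the function $T_h^kf$ has mean zero, because
$\int h(x,y)\,d\sigma(x)=0$. The sphere has diameter $2$, so Step~1 gives
$\|T_h^kf\|_2\le2\lambda^k\Lip(f)$. The operator $T_h$ is self-adjoint and
Hilbert--Schmidt, so it has a unit eigenfunction $\varphi$ whose eigenvalue has
modulus $\|T_h\|_{\op}$. Lipschitz functions are dense in $L^2(\sigma)$, so we
can choose a Lipschitz $f$ with $\langle\varphi,f\rangle\ne0$. Then
\[
  \|T_h\|_{\op}^k\,|\langle\varphi,f\rangle|
  =|\langle\varphi,T_h^kf\rangle|\le2\lambda^k\Lip(f).
\]
Letting $k\to\infty$ gives $\|T_h\|_{\op}\le\lambda$. By
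\eqref{eq:barycenter}, linear functions attain equality.

\proofstep{Step 3: The size of $\lambda$.}
The density $w$ of $Z$ is proportional to $(1-t^2)^{(d-3)/2}$ on $(-1,1)$, and
is log-concave because $d\ge3$. The tail $F(t)=\Pp\{Z\ge t\}$ is then
log-concave as well. Indeed, the ratio
$F(t)/w(t)=\int_0^\infty w(t+s)/w(t)\,ds$ is nonincreasing on $(-1,1)$, and
hence so is $(\log F)'=-w/F$.

Since $F(0)=1/2$ and $F(\tau)=p\le1/6$, the chord of $\log F$ over $[0,\tau]$
has slope $\log(2p)/\tau\le-1/\tau$. Concavity gives
$F(\tau+s)\le pe^{-s/\tau}$ for all $s\ge0$, and therefore
\[
  \lambda=p\tau+\int_0^\infty F(\tau+s)\,ds\le2p\tau . \qedhere
\]
\end{proof}

\end{document}
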